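# A Short Proof, and a Correction, of the Dimension-Free Bound for Low-Precision Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Storing the iterates of stochastic gradient descent (SGD) in a few bits makes training cheaper, at the price of rounding noise. Li and De Sa bounded the resulting objective gap on strongly convex problems by an expression in which the dimension does not appear. We give a short analysis in which fixed-point rounding adds a one-line estimate to the textbook proof for SGD. We also show that their theorem, exactly as stated, is false, because its proof omits a cross term. Our bound keeps that term, needs no further assumption on the objective, and allows twice the step size. It implies the stated bound when the term vanishes, and it is sharp on the original step size range in the limit of fine quantization. We recover the stated bound in full for convex losses with condition number at least 324. A similarly short estimate handles logarithmic and floating-point formats together.

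## 1 Introduction

Low-precision arithmetic reduces the memory and energy that training requires. The basic algorithm in this setting is low-precision SGD (LP-SGD), which randomly rounds each iterate to a grid of spacing $\delta$. Li et al. (2017) showed that it reaches an error of order $\delta\sqrt d$ in dimension $d$. Li and De Sa (2019) replaced $d$ by parameters that measure gradients in the $\ell_1$ norm. In the notation of Section 3, their main result (their Theorem 1) asserts that for every step size $\alpha<1/(2\kappa^2\mu)$,

$$
\mathbf E[f(\bar w_T)-f(w^*)]\le \frac{\|w_0-w^*\|_2^2}{2\alpha T}+\frac{\alpha\sigma^2+\delta\sigma_1}{2}+\frac{\delta^2\kappa_1^2\mu}{4}. \tag{1}
$$

Our aim is a simpler proof of this result. One qualification is unavoidable: **inequality (1) does not hold in the stated generality**, even for arbitrarily fine grids. We therefore prove a corrected inequality under the same hypotheses, and show that the correction is necessary. Table 1 summarizes the outcome.

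**Table 1.** Our fixed-point results under Assumptions 1–4 and $\alpha<1/(2\kappa^2\mu)$.

| Additional hypothesis | Conclusion | Theorem |
|---|---|---|
| None | (1) holds with last term $(\delta L_1+2\alpha L\sigma)^2/(4\mu)$ | 1 |
| The omitted cross term vanishes | (1) holds as stated | 1 |
| Convex components and $\kappa\ge324$ | (1) holds as stated | 2 |
| $\alpha\le 1/(36\kappa^{5/2}\mu)$ | (1) holds as stated | 2 |
| None | (1) can fail, by any factor below 2 | 3 |

Our contributions are these.

- We give a self-contained proof of the corrected bound (Proof A.2). It uses only the mean, sign and size of a rounded step, and never computes a rounding probability or a variance.
- We give conditions under which (1) holds unchanged, and counterexamples that match the corrected bound as $\delta\to0$.
- We replace the original case analyses for logarithmic and floating-point quantization by one short calculation, with the same constants.

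## 2 Related Work

The relevant literature falls into two groups. The first concerns rounding. Li et al. (2017, Lemma 1) bounded the rounding variance of LP-SGD by a quantity proportional to the step size, and Alistarh et al. (2017) proved a closely related estimate for quantized gradients. The closest work is Li and De Sa (2019), whose assumptions we adopt. Our rounding inequalities are equivalent to theirs, and only the derivations differ. Their fixed-point proof separates in-range from out-of-range updates, decomposes the error into mean and variance, and evaluates the variance from the two rounding probabilities. We bypass these steps. The observation that clipping can only help is already in their paper, which follows De Sa et al. (2018). For non-uniform grids, we apply to the rounded *step* a second-moment calculation that Beznosikov et al. (2020) apply to the rounded *value*.

The second group concerns SGD itself. Expanding the squared distance to the optimum and telescoping is classical (see Nemirovski et al., 2009), and we share this outer argument with Li and De Sa. Bounding the gradient noise only at the optimum is also standard (Bach and Moulines, 2011; Gower et al., 2019). Our counterexample uses Huber functions and noise in a fresh coordinate at each step, as does the lower bound of Grimmer and Shen (2026). In our construction the noise also grows with the distance to the optimum, and it comes from a finite sum of smooth losses. We know of no earlier correction of (1), and of no shorter proof.

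## 3 Dimension-Free Bounds for SGD

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. The fixed-point format with $b$ bits and spacing $\delta$ is

$$
D=\{-2^{b-1}\delta,\ \dots,\ -\delta,\ 0,\ \delta,\ \dots,\ (2^{b-1}-1)\delta\}.
$$

Let $R$ round each coordinate at random to a neighboring point of $\delta\mathbb Z$, so that $\mathbf E[R(x)]=x$ and grid points stay fixed. Let $\operatorname{clip}$ be the Euclidean projection onto the box $[\min D,\max D]^d$. The usual saturating quantizer is $\operatorname{clip}\circ R$, so LP-SGD is

$$
w_{t+1}=\operatorname{clip}\big(R(w_t-\alpha\nabla f_{i_t}(w_t))\big), \tag{2}
$$

with independent uniform indices $i_t$. The output $\bar w_T$ is drawn uniformly from $w_0,\dots,w_{T-1}$. Throughout, $w_0\in D^d$ and the minimizer $w^*$ lies in the box. The original proof uses both conventions as well.

The simplification comes from looking at the rounded step instead of the rounding error. Since $w_t$ is on the grid, rounding the new iterate amounts to rounding the step. Rounding a number $v$ never reverses its sign, so $\mathbf E|R(v)|=|v|$. Also $|R(v)|\le|v|+\delta$. Hence

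$$
\mathbf E[R(v)^2]\le(|v|+\delta)\,\mathbf E|R(v)|=v^2+\delta|v|. \tag{3}
$$

This is the only estimate on fixed-point rounding that the main proof needs. The assumptions are those of Li and De Sa.

**Assumption 1.** *Each $f_i$ is differentiable, and $\|\nabla f_i(x)-\nabla f_i(y)\|_2\le L\|x-y\|_2$ for all $x,y$.*

**Assumption 2.** *For all $i,x,y$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|_1\le L_1\|x-y\|_2$.*

**Assumption 3.** *For some $\mu>0$ and all $x,y$, we have $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|_2^2$.*

**Assumption 4.** *For a uniform index $i$, we have $\mathbf E\|\nabla f_i(w^*)\|_2^2\le\sigma^2$ and $\mathbf E\|\nabla f_i(w^*)\|_1\le\sigma_1$.*

Put $\kappa=L/\mu$ and $\kappa_1=L_1/\mu$. The components $f_i$ need not be convex.

Write $r=\|w-w^*\|_2$ and compare $\nabla f_i(w)$ with $\nabla f_i(w^*)$. The triangle inequality, in $\ell_1$ and in mean square, gives

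$$
\mathbf E\|\nabla f_i(w)\|_1\le\sigma_1+L_1r,\qquad
\mathbf E\|\nabla f_i(w)\|_2^2\le\sigma^2+2\rho r+L^2r^2 \tag{4}
$$

for all $w$, with $\rho=L\sigma$. We keep $\rho$ as a parameter because some problems admit a smaller value.

**Theorem 1.** *Let Assumptions 1–4 hold and let $0<\alpha<1/(\kappa^2\mu)$. Let $\rho$ be $L\sigma$, or any other nonnegative number for which (4) holds. Then*

$$
\mathbf E[f(\bar w_T)-f(w^*)]\le \frac{\|w_0-w^*\|_2^2}{2\alpha T}+\frac{\alpha\sigma^2+\delta\sigma_1}{2}+\frac{(\delta L_1+2\alpha\rho)^2}{8(\mu-\alpha L^2)}. \tag{5}
$$

*If $\alpha<1/(2\kappa^2\mu)$, the last term is at most $(\delta L_1+2\alpha\rho)^2/(4\mu)$. For $\rho=0$ this gives exactly (1).*

The original proof uses (4) with $\rho=0$ for every objective, because it discards

$$
2\,\mathbf E\langle\nabla f_i(w)-\nabla f_i(w^*),\,\nabla f_i(w^*)\rangle .
$$

The second factor has mean zero, but both factors depend on $i$. For $f_1(w)=w^2+w$ and $f_2(w)=-w$, the discarded term equals $2w$. The value $\rho=0$ is valid if $\sigma=0$, or if $\sigma^2$ bounds the gradient variance at every point. It is also valid for least squares when the label noise has mean zero given the features.

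The correction costs little. On the original step size range, with $\rho=L\sigma$, the last term of (5) is at most $\delta^2\kappa_1^2\mu/2+\alpha\sigma^2$. So (1) always holds up to a factor of 3. As $\alpha\to0$ and $\alpha T\to\infty$, the bound (5) tends to $\delta\sigma_1/2+\delta^2\kappa_1^2\mu/8$. This is smaller than the corresponding limit of (1), which Li and De Sa use to count bits.

The absence of $d$ from either bound should be read with care. At the minimizer of $f(w)-\sum_k w_k$, the gradient of $f$ is $(1,\dots,1)$, so $d\le L_1r$ and $\mu r\le\sqrt d$. Thus $\kappa_1\ge\sqrt d$ always. Kim and Park (2026) show that an error of order $\delta^2d$ does occur.

The next two results describe when the original constants survive. Neither is needed for Theorem 1.

**Theorem 2.** *Under Assumptions 1–4, inequality (1) holds if either*

*(a) $\alpha\le1/(36\kappa^{5/2}\mu)$, or*

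*(b) every $f_i$ is convex and $\alpha\le1/(36\kappa^{3/2}\mu)$.*

*For $\kappa\ge324$, case (b) covers every $\alpha<1/(2\kappa^2\mu)$.*

**Theorem 3.** *Let $0<\theta<1/2$ and $1<c<1/(1-\theta)$. There are an objective satisfying Assumptions 1–4 with $\sigma=1$, and a horizon $T$, with the following property. For all sufficiently small $\delta$, and $b$ large enough in terms of $\delta$, LP-SGD with $\alpha=\theta/(\kappa^2\mu)$ and $w_0=w^*=0$ has an expected objective gap greater than $c$ times the right side of (1).*

For these parameters and $\rho=L\sigma$, the right side of (5) tends to $\alpha\sigma^2/(2(1-\theta))$ as $\delta\to0$. Theorem 3 shows that this constant is best possible for every $\theta\in(0,1/2)$.

## 4 Non-linear Quantization

Non-uniform formats can be treated together, since only the gaps between neighboring points matter.

**Definition 1.** *Let $\delta>0$ and $\zeta\ge0$. A finite set $D\subset\mathbb R$ has spacing $(\delta,\zeta)$ if any two consecutive points $x<y$ of $D$ satisfy $y-x\le\delta+\zeta\min(|x|,|y|)$.*

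Logarithmic quantization has this property by construction: its levels are $\pm a_j$, where $a_0=0$ and $a_{j+1}-a_j=\delta+\zeta a_j$. So does floating point with $b_m$ mantissa bits, with or without denormals, if $\zeta=2^{-b_m}$ and $\delta$ is the smallest positive representable number. Indeed, the gap above a positive normal number $x$ is at most $\zeta x$, and the gap above zero or a positive denormal is $\delta$.

Extend $D$ beyond both ends in steps of $\delta$, which preserves the spacing condition. Let $R$ now denote unbiased rounding to neighboring points of the extended grid. Then LP-SGD is again given by (2). Set $\eta=\zeta^2/(4(1+\zeta))$.

**Lemma 1.** *If $D$ has spacing $(\delta,\zeta)$, then for all $z\in D^d$ and $v\in\mathbb R^d$,*

$$
\mathbf E\|R(z+v)-z\|_2^2\le(1+\eta)\|v\|_2^2+\delta\|v\|_1+\zeta\|z\|_2\|v\|_2 .
$$

Subtracting $\|v\|_2^2$ gives the variance bound that Li and De Sa prove separately for each format, with the same $\eta$.

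**Theorem 4.** *Let Assumptions 1–4 hold, let $D$ have spacing $(\delta,\zeta)$, and let $\rho$ be as in Theorem 1. Put*

$$
\Gamma=\mu-\zeta L-(1+\eta)\alpha L^2,\qquad
M=\delta L_1+\zeta L\|w^*\|_2+\zeta\sigma+2(1+\eta)\alpha\rho .
$$

*If $\Gamma>0$, then*

$$
\mathbf E[f(\bar w_T)-f(w^*)]\le\frac{\|w_0-w^*\|_2^2}{2\alpha T}+\frac{(1+\eta)\alpha\sigma^2+\delta\sigma_1+\zeta\sigma\|w^*\|_2}{2}+\frac{M^2}{8\Gamma}.
$$

When $\rho=0$ and $\Gamma\ge\mu/2$, this implies the bound in Theorem 2 of Li and De Sa. Their proof uses both conditions.

## 5 Conclusion

The dimension-free analysis of LP-SGD reduces to the standard argument for SGD and the single line (3). Keeping the cross term in the second moment of the gradient corrects the original bound, and the resulting noise constant is optimal. We have not determined whether (1) holds on the whole original step size range when the components are convex and $\kappa<324$. The components in our counterexample are not convex.

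## References

D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. In *NeurIPS*, 2017.

F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In *NeurIPS*, 2011.

H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan. On biased compression for distributed learning. arXiv:2002.12410, 2020.

C. De Sa, M. Leszczynski, J. Zhang, A. Marzoev, C. R. Aberger, K. Olukotun, and C. Ré. High-accuracy low-precision training. arXiv:1803.03383, 2018.

R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richtárik. SGD: General analysis and improved rates. arXiv:1901.09401, 2019.

B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

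N. Kim and S. Park. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845, 2026.

H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein. Training quantized nets: A deeper understanding. In *NeurIPS*, 2017.

Z. Li and C. De Sa. Dimension-free bounds for low-precision training. In *NeurIPS*, 2019. Our theorem numbers and comments refer to the ICLR 2019 submission of the same title. We have not checked them against the proceedings text.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## A Proofs of the Theorems

We prove the lemma first, then the fixed-point theorems, and finally the non-linear theorem. The main proof, A.2, uses only (3) and (4) and is independent of the other proofs.

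### Proof A.1 (Lemma 1)

Consider one coordinate. Reflecting the grid if necessary, assume $v\ge0$, and put $p=\delta+\zeta|z|$. Since $z$ is a grid point, $Y=R(z+v)-z$ takes values in $\{A,B\}$, where $0\le A\le v\le B$. The spacing condition gives $B\le p+(1+\zeta)A$. From $(Y-A)(Y-B)=0$ and $\mathbf E Y=v$ we get

$$
\mathbf E Y^2=Av+B(v-A)\le pv+(2+\zeta)Av-(1+\zeta)A^2\le pv+\frac{(2+\zeta)^2}{4(1+\zeta)}v^2 ,
$$

where the last step maximizes over $A$. The coefficient of $v^2$ equals $1+\eta$. Sum over coordinates and use $\sum_k|z_k||v_k|\le\|z\|_2\|v\|_2$. ∎

### Proof A.2 (Theorem 1)

Condition on $w_t$, and write $r_t=\|w_t-w^*\|_2$, $F_t=f(w_t)-f(w^*)$ and $g=\nabla f_{i_t}(w_t)$. Because $w_t$ is on the grid, the next iterate before clipping is distributed as $w_t-R(\alpha g)$. Clipping cannot increase the distance to $w^*$. Expanding the square and using (3) in each coordinate gives

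$$
\mathbf E[r_{t+1}^2]\le r_t^2-2\alpha\langle\nabla f(w_t),w_t-w^*\rangle+\alpha^2\,\mathbf E\|g\|_2^2+\alpha\delta\,\mathbf E\|g\|_1 . \tag{6}
$$

By strong convexity, the inner product is at least $F_t+\mu r_t^2/2$. Inserting this and (4), we obtain

$$
\begin{aligned}
2F_t-\frac{r_t^2-\mathbf E[r_{t+1}^2]}{\alpha}
&\le\alpha\sigma^2+\delta\sigma_1+(\delta L_1+2\alpha\rho)\,r_t-(\mu-\alpha L^2)\,r_t^2\\
&\le\alpha\sigma^2+\delta\sigma_1+\frac{(\delta L_1+2\alpha\rho)^2}{4(\mu-\alpha L^2)} .
\end{aligned}
$$

The last step maximizes a quadratic in $r_t$, which is concave since $\alpha L^2<\mu$. Take full expectations, average over $t=0,\dots,T-1$, and divide by 2. The distances telescope, leaving (5). Finally, $\alpha<1/(2\kappa^2\mu)$ means $\mu-\alpha L^2>\mu/2$, which gives the remaining claims. ∎

### Proof A.3 (Theorem 2)

We use the following standard fact (Nesterov, 2004, Theorem 2.1.5). If $\varphi$ is convex on $\mathbb R^d$ with $L$-Lipschitz gradient, then

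$$
\|\nabla\varphi(x)-\nabla\varphi(y)\|_2^2\le2L\big(\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\big). \tag{7}
$$

Keep the notation of Proof A.2, and set

$$
\Delta=\langle\nabla f(w_t),w_t-w^*\rangle-F_t,\qquad U=\mathbf E\|g-\nabla f_{i_t}(w^*)\|_2^2,\qquad s=\frac1{8\sqrt\kappa}.
$$

Strong convexity gives $r_t^2\le2\Delta/\mu$. Applying (7) to $f$ with $x=w_t$ and $y=w^*$ gives $\|\nabla f(w_t)\|_2^2\le2L\Delta$. Hence $F_t\le r_t\|\nabla f(w_t)\|_2\le2\sqrt\kappa\,\Delta$, that is, $2sF_t\le\Delta/2$.

In case (a), use $U\le L^2r_t^2\le2\kappa L\Delta$. In case (b), averaging (7) over the components gives $U\le2L\Delta$. In both cases the step size condition yields $\alpha U\le\Delta/(18\sqrt\kappa)$. Since $1+1/s\le9\sqrt\kappa$, Young's inequality gives

$$
\alpha\,\mathbf E\|g\|_2^2\le(1+s)\alpha\sigma^2+(1+1/s)\alpha U\le(1+s)\alpha\sigma^2+\frac\Delta2,
$$

$$
\delta\,\mathbf E\|g\|_1\le\delta\sigma_1+\delta L_1r_t\le\delta\sigma_1+\frac{\delta^2L_1^2}{2\mu}+\Delta .
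$$

Substitute these into (6), which holds for every $\alpha>0$:

$$
\begin{aligned}
\frac{\mathbf E[r_{t+1}^2]-r_t^2}{\alpha}
&\le-2F_t-\frac\Delta2+(1+s)\alpha\sigma^2+\delta\sigma_1+\frac{\delta^2L_1^2}{2\mu}\\
&\le(1+s)\Big(-2F_t+\alpha\sigma^2+\delta\sigma_1+\frac{\delta^2L_1^2}{2\mu}\Big).
\end{aligned}
$$

Taking expectations and averaging over $t$ gives (1), even with its first term divided by $1+s$. ∎

### Proof A.4 (Theorem 3)

We use standard facts about the projection $P_K$ onto a nonempty closed convex set $K$ (Bauschke and Combettes, 2011). Both $P_K$ and $2P_K-I$ are 1-Lipschitz, and $\operatorname{dist}(\cdot,K)^2$ is differentiable with gradient $2(I-P_K)$.

**The objective.** Choose $m>1/\theta$ with $m/(m-1)>c$. Note that $m>2$. Put

$$
a=\frac1{m-1},\qquad G=\frac{m(m-2)}{2(m-1)},\qquad \psi(r)=\frac{mr^2}2+G\int_0^r\min(1,u/\varepsilon)\,du .
$$

Here $\varepsilon\in(0,a)$ is small enough that

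$$
\psi(a)=\frac m{2(m-1)}-\frac{G\varepsilon}2>\frac c2 .
$$

Let $\Lambda=m+G/\varepsilon$ and $L=\sqrt{\theta m}>1$. Fix $\alpha>0$ with $1+\alpha\Lambda\le L$ and $\alpha^2\Lambda\le1$. On $\mathbb R^d$, with $d$ to be chosen, define $f(x)=\alpha\psi(\|x\|_2)$.

This function is strongly convex with $\mu=\alpha m$, and its minimum is $f(0)=0$. Its gradient is $\alpha mx+\alpha GP_{\mathbb B}(x/\varepsilon)$, where $\mathbb B$ is the unit ball, and is therefore $\alpha\Lambda$-Lipschitz. Moreover $\alpha=\theta\mu/L^2$, as required.

**The components.** For $j=1,\dots,d$, let

$$
K_j=\{x:\ x_j\ge\|x-x_je_j\|_2\},\qquad h_j(x)=x_j+\tfrac12\|x\|_2^2-\operatorname{dist}(x,K_j)^2 .
$$

The set $K_j$ is a closed convex cone, so $\nabla h_j(x)=e_j+2P_{K_j}(x)-x$ is 1-Lipschitz.

Suppose $x_j=0$. The point $y=(x+\|x\|_2e_j)/2$ lies in $K_j$. The residual $x-y=(x-\|x\|_2e_j)/2$ is orthogonal to $y$, and by Cauchy–Schwarz it has nonpositive inner product with every point of $K_j$. Thus $P_{K_j}(x)=y$, and

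$$
\nabla h_j(x)=(1+\|x\|_2)\,e_j\qquad\text{whenever }x_j=0. \tag{8}
$$

Take the $2d$ components $f\pm h_j$. Their average is $f$, and Assumptions 1–4 hold with the above $L$ and $\mu$, with $L_1=L\sqrt d$, and with $\sigma=\sigma_1=1$.

**SGD without rounding.** Let $x^{(t)}$ be exact SGD started at $0$. With probability at least $1-T^2/d$, the coordinates $j$ drawn in the first $T$ steps are distinct. On this event the drawn coordinate of $x^{(t)}$ is always zero, because $\nabla f$ is radial. By (8), the noise is then orthogonal to $x^{(t)}$. So $\|x^{(t)}\|_2=\ell_t$ for $t\le T$, where

$$
\ell_0=0,\qquad \ell_{t+1}=\Phi(\ell_t),\qquad \Phi(r)=\sqrt{(r-\alpha^2\psi'(r))^2+\alpha^2(1+r)^2}.
$$

This deterministic sequence does not depend on $d$. Since $\alpha^2\Lambda\le1$, the function $r-\alpha^2\psi'(r)$ is nonnegative and nondecreasing on $[0,\infty)$. Hence $\Phi$ is increasing, and so is $(\ell_t)$. For $0\le r<a$,

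$$
\frac{\Phi(r)^2-r^2}{\alpha^2}\ge(1+r)^2-2r(mr+G)=\Big(1-\frac ra\Big)\big(1+(2m-1)ar\big)>0 .
$$

The continuous map $\Phi$ therefore has no fixed point below $a$, and $\lim_t\ell_t\in[a,\infty]$. As $\psi$ is continuous and increasing with $\psi(a)>c/2$, we can fix $T$ such that $\frac1T\sum_{t<T}\psi(\ell_t)>c/2$. Since $f\ge0$, we can then fix $d$ so large that

$$
\frac1T\sum_{t<T}\mathbf E f(x^{(t)})\ge\Big(1-\frac{T^2}d\Big)\frac\alpha T\sum_{t<T}\psi(\ell_t)>\frac{c\alpha}2 . \tag{9}
$$

**Restoring the rounding.** Everything except the format is now fixed. There are finitely many exact trajectories of length $T$. Given $\delta$, take $b$ large enough that the representable box contains all of them. Run LP-SGD with the same components as exact SGD. Clipping is 1-Lipschitz and fixes $x^{(t+1)}$, so

$$
\|w_{t+1}-x^{(t+1)}\|_2\le(1+\alpha L)\|w_t-x^{(t)}\|_2+\delta\sqrt d\qquad(t<T).
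$$

As $\delta\to0$, it follows that $w_t\to x^{(t)}$ uniformly over $t\le T$ and all random choices. Thus $\mathbf E[f(\bar w_T)-f(w^*)]$ tends to the left side of (9), while the right side of (1) tends to $\alpha/2$. The strict inequality in (9) proves the theorem. ∎

### Proof A.5 (Theorem 4)

Follow Proof A.2, with Lemma 1 for $z=w_t$ and $v=-\alpha g$ in place of (3). In (6), the term $\alpha^2\mathbf E\|g\|_2^2$ is multiplied by $1+\eta$, and there is one additional term,

$$
\alpha\zeta\|w_t\|_2\,\mathbf E\|g\|_2\le\alpha\zeta(\|w^*\|_2+r_t)(\sigma+Lr_t).
$$

Strong convexity and (4) now give

$$
2F_t-\frac{r_t^2-\mathbf E[r_{t+1}^2]}{\alpha}\le(1+\eta)\alpha\sigma^2+\delta\sigma_1+\zeta\sigma\|w^*\|_2+Mr_t-\Gamma r_t^2 .
$$

Bound $Mr_t-\Gamma r_t^2$ by $M^2/(4\Gamma)$, take expectations, average over $t$, and divide by 2. ∎
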